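# Testing the equality of parameters in increasing dimension: how many kernel evaluations are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ANOVA-type statistic (ATS) compares $d$-dimensional parameters defined as expectations of a kernel of degree $m\ge2$, and it uses the value of the kernel on every $m$-tuple of each sample. We determine how far this cost can be reduced, in the worst case, by tests that access the data only through kernel values. We consider two samples of size $n/2$ with $d\to\infty$ and $d/n\to0$, under fourth-moment, spectral and non-degeneracy bounds. The local power of the ATS can be retained if and only if the budget of scalar evaluations is of larger order than $nd$ and the budget of distinct tuples is of larger order than $n\sqrt d$. For a prescribed loss of efficiency, an optimal stopping problem for Brownian motion gives the least budget to within $nd/m$ evaluations. As the loss tends to zero, the best sequential test needs a fraction $2/\pi$ of the evaluations needed by the best test whose design is chosen in advance.

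## 1. Introduction

Many parameters that are compared across populations, such as variances, Gini mean differences and rank correlations, are expectations of symmetric kernels. We study the computational cost of testing $H_0:\theta_1=\theta_2$, where $\theta_i\in\mathbb R^d$ is the expectation of a kernel of degree $m\ge2$ and $d$ grows with the total sample size $n$.

The usual statistic in this regime is the squared Euclidean distance between the estimators, which Bai and Saranadasa (1996) studied for means. Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero (2026) obtain its normal limit for smooth functions of $U$-statistics when $d/n\to0$. They recommend the resulting test because it is the cheapest of their calibrations. Related norms of $U$-statistics are treated by Zhang, Wang and Shao (2023) and by Chakraborty and Das (2026). However it is calibrated, the ATS of a general kernel takes of order $dn^m$ scalar evaluations.

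The classical remedy is an incomplete $U$-statistic, which averages the kernel over a design chosen in advance (Blom, 1976; Janson, 1984; Lee, 1990). In fixed dimension, any number of tuples of larger order than $n$ suffices to retain full efficiency. Chen and Kato (2019) developed high-dimensional approximations over rectangles, and Shao, Xia and Zhang (2025) related the budget to higher-order accuracy. Budgets have also been studied for tests of equality of distributions (Choi and Kim, 2024; Choi, Pandey and Sarkar, 2026). These works analyze particular constructions. We know of no earlier bound on the power of all tests of $H_0$ with a given budget, including tests that choose each evaluation after seeing the previous ones.

We prove two such bounds, for two samples of equal size and $d/n\to0$. The first concerns the number of scalar evaluations. It is the value of an optimal stopping problem, and it is attained up to one additional pass through the data per component. When little loss of efficiency is tolerated, a sequential design saves a factor $2/\pi$ over every design chosen in advance. The second bound says that the number of distinct tuples must be of larger order than $n\sqrt d$. Thus an ordinary incomplete $U$-statistic, which evaluates all components on the same tuples, wastes a factor $\sqrt d$ in the worst case.

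The tests attaining the bounds need only componentwise fourth moments and an asymptotic covariance matrix with bounded spectrum and with diagonal bounded away from zero. The lower bounds concern the worst case over this class, for tests that see the data only through kernel values. They do not apply to algorithms that work on the raw observations, such as sorting for rank kernels or the designs of Kong and Zheng (2021).

Some of the ideas come from other problems. Adaptive sampling is known to help in sparse detection (Haupt, Castro and Nowak, 2011) and in nested simulation (Broadie, Du and Moallemi, 2011). Locally optimal sequential tests go back to Berk (1975). Our first lower bound combines the random-sign prior of minimax testing (Ingster and Suslina, 2003) with the martingale duality for optimal stopping (Rogers, 2002).

Section 2 sets out the model and the two measures of cost. Section 3 states the lower bounds, and Section 4 constructs the tests. Section 5 gives conclusions and open questions. The proofs are collected in Section 6.

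## 2. Statistical framework

### 2.1. Statistical formulation

Fix $m\ge2$. For $i\in\{1,2\}$, let $X_{i1},\dots,X_{iN}$ be a random sample. The two samples are independent, $N$ is a multiple of $m$, and $n=2N$. Let $h=(h^{(1)},\dots,h^{(d)})^\top$ be a symmetric kernel of degree $m$, let $\theta_i=\mathbb E\,h(X_{i1},\dots,X_{im})$, and let $\widehat\theta_i$ be the complete $U$-statistic. Limits are taken as $n\to\infty$, with $d\to\infty$ and $d/n\to0$.

The linear and residual parts of the kernel are

$$g_i(x)=m\{\mathbb E\,h(x,X_{i2},\dots,X_{im})-\theta_i\},\qquad \widetilde h_i(x_1,\dots,x_m)=h(x_1,\dots,x_m)-\theta_i-\frac1m\sum_{j=1}^m g_i(x_j).$$

Put $\Sigma_i=\mathbb V(g_i)$ and $\Gamma_i=m\mathbb V(\widetilde h_i)$, so that $\Sigma_i+\Gamma_i=m\mathbb V(h)$ in population $i$. Write

$$\Sigma=\Sigma_1+\Sigma_2,\quad \Gamma=\Gamma_1+\Gamma_2,\quad v_r=\Sigma_{rr},\quad \gamma_r=\Gamma_{rr},\quad \rho_{rs}=\Sigma_{rs}/\sqrt{v_rv_s}.$$

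A *model* consists of a kernel and two populations. Fix $\kappa>0$ and $M\ge2+\kappa^2$. We consider all models such that, for every $i$ and $r$,

$$\mathbb E\,|h^{(r)}(X_{i1},\dots,X_{im})-\theta_i^{(r)}|^4\le M,\qquad \|\Sigma\|\le M,\qquad v_r\ge1/M,\qquad \gamma_r\le\kappa v_r. \tag{1}$$

The first three conditions correspond to the moment and eigenvalue conditions of Romero-Madroñal et al. (2026), and they imply the fourth for some $\kappa$. For example, $\gamma_r/v_r=1$ for the variance of normal data, and $\gamma_r/v_r=7/2$ for Kendall's tau of independent continuous variables.

### 2.2. Basic asymptotics

Here the ATS is $Q_n=\|Z\|^2$, where $Z=\sqrt N(\widehat\theta_1-\widehat\theta_2)$. Define

$$\mu=\sqrt N(\theta_1-\theta_2),\qquad \delta_n=\|\mu\|^2/\{2\operatorname{tr}(\Sigma^2)\}^{1/2}.$$

**Proposition 1.** *Along any sequence of models satisfying (1) with $\delta_n\to\delta\in[0,\infty)$,*

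$$\frac{Q_n-\operatorname{tr}\Sigma}{\{2\operatorname{tr}(\Sigma^2)\}^{1/2}}\xrightarrow{\mathcal L}\mathcal N(\delta,1).$$

For $\theta_1=\theta_2$ this is the limit in Theorem 2 of Romero-Madroñal et al. (2026). For sums of independent vectors, see also Peng and Schick (2018) and Fang and Koike (2020).

Fix $\alpha\in(0,1)$ and write $z=\Phi^{-1}(1-\alpha)$. A sequence of tests has *asymptotic level* $\alpha$ if the upper limit of its rejection probability is at most $\alpha$ along every sequence of null models satisfying (1). It has *efficiency* $a$ if, in addition, the lower limit of its power is at least

$$\Phi(a\delta-z)$$

along every sequence of models satisfying (1) with $\delta_n\to\delta\in(0,\infty)$. By Proposition 1, this is the power of the ATS computed from a fraction $a$ of the observations.

### 2.3. Kernel evaluations

A *query* specifies a sample $i$, a set $I$ of $m$ indices and a component $r$. Its answer is $h^{(r)}(X_{ij},j\in I)$, and we call $(i,I)$ its *tuple*. A test makes queries one at a time and then accepts or rejects. It may randomize and it may know $h$, but it sees the data only through the answers. It is *non-adaptive* if its queries do not depend on the answers.

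We write $T$ for the number of queries and $B$ for the number of distinct tuples among them. Bounds on $T$ and $B$ must hold for every outcome. Complete and incomplete $U$-statistics, with their jackknife and weighted bootstrap calibrations, give non-adaptive tests in this sense.

A *pass* partitions each sample uniformly at random into $N/m$ tuples. Its value $Y\in\mathbb R^d$ is $\sqrt N$ times the difference between the two averages of $h$ over these tuples. One component of $Y$ costs $n/m$ queries. The conditional mean of $Y$ given the data is $Z$ (Hoeffding, 1963).

## 3. Lower bounds

### 3.1. The number of evaluations

When $\gamma_r=\kappa v_r$, $j$ passes recover asymptotically a fraction $s=j/(j+\kappa)$ of the information in $Z_r$. Reaching the fraction $s$ therefore costs $\kappa s/(1-s)$ passes. Let $W$ be a standard Brownian motion, and define

$$\mathcal E(t)^2=\sup\Big\{2\,\mathbb E\int_0^S W(s)^2\,ds:\ \mathbb E\,\frac S{1-S}\le t\Big\},\qquad t\ge0, \tag{2}$$

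where $S<1$ ranges over randomized stopping times. The counterpart for times chosen in advance is

$$\mathcal E_0(t)=\begin{cases}\sqrt t/2,&0\le t\le1,\\ t/(1+t),&t\ge1.\end{cases}$$

**Proposition 2.** *The function $\mathcal E^2$ is concave and strictly increasing, and $\mathcal E_0(t)<\mathcal E(t)<1$ for every $t>0$. As $t\to\infty$,*

$$1-\mathcal E(t)\sim\frac2{\pi t},\qquad 1-\mathcal E_0(t)\sim\frac1t .$$

**Theorem 1.** *Let $\tau,\delta>0$. For any sequence of tests with asymptotic level $\alpha$ and $T\le\tau nd/m$, there are models satisfying (1), with $\delta_n\to\delta$, along which the upper limit of the power is at most*

$$\Phi\{\mathcal E(\tau/\kappa)\,\delta-z\}.$$

*If the tests are non-adaptive, $\mathcal E$ can be replaced by $\mathcal E_0$.*

### 3.2. The number of distinct tuples

**Theorem 2.** *Let $\beta,\delta>0$. For any sequence of tests with asymptotic level $\alpha$ and $B\le\beta n\sqrt d/m$, there are models satisfying (1), with $\delta_n\to\delta$, along which the upper limit of the power is at most*

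$$\Phi\{(\sqrt2\,\beta\delta/\kappa)^{1/2}-z\}.$$

Taking $\delta$ large shows that such tests have no positive efficiency, whatever the value of $T$. If $B=o(n\sqrt d)$, their worst-case power does not exceed $\alpha$ in the limit.

**Remark 1.** Theorem 2 rests on the fact that (1) bounds the spectrum of $\Sigma$ but not that of $\Gamma$. The two spectra can differ for ordinary kernels. Suppose that the coordinates of an observation are independent uniform variables on $[1,2]$, all multiplied by one random sign. For the vector of variances, $\Sigma$ is a multiple of the identity, while $\Gamma$ has an eigenvalue of order $d$.

## 4. Test statistics under a budget

### 4.1. Variance estimation

Set aside $N_0=4m\lceil\sqrt{dN}\rceil$ observations from each sample, so that $d/N_0\to0$ and $N_0/N\to0$. Split them into groups of size $4m$. In each group compute four kernel values $h_1,\dots,h_4\in\mathbb R^d$. The first two tuples share exactly one observation, and there is no other overlap. Then

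$$\mathbb E\{m^2(h_1-h_3)(h_2-h_4)^\top\}=\Sigma_i,\qquad \mathbb E\{\tfrac m2(h_3-h_4)(h_3-h_4)^\top\}=\Sigma_i+\Gamma_i .$$

Averaging over groups gives estimators $\widehat\Sigma_{rs}$, $\widehat v_r$, $\widehat\gamma_r$ and $\widehat\rho_{rs}$. We truncate the last three to $[1/M,M]$, $[0,\infty)$ and $[-1,1]$, respectively. By (1),

$$\text{each of these estimators has mean squared error }O(1/N_0),\text{ uniformly in }r,s. \tag{3}$$

This step uses $o(n)$ tuples and $o(nd)$ queries. In the tests below, passes use only the remaining observations, with $N-N_0$ in place of $N$. This does not change the limit of $\delta_n$.

### 4.2. A sequential statistic

Under $\Pr_u$, let $y_j=u+G+e_j$ for $j\in\{1,\dots,J\}$, where $G\sim\mathcal N(0,1)$ and the $e_j\sim\mathcal N(0,\kappa)$ are independent. This is the limiting law of $J$ standardized passes on one component. Put

$$s_j=\frac j{j+\kappa},\qquad W_j=\frac{y_1+\dots+y_j}{j+\kappa},\qquad H_j=W_j^2-s_j .$$

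Comparing means and covariances shows that $(W_j)$ is a Brownian motion with drift $u$ observed at the times $s_j$.

A *threshold rule* $\nu$ stops at the first $j<J$ with $|W_j|\le b_j$, and at $J$ if there is none. Each $b_j$ is either a nonnegative number or $-1$, the latter meaning that the rule never stops at $j$. Let $\mathcal I(\nu)=\mathbb E_0(H_\nu^2)/2$.

**Lemma 1.** *If $t>0$ and $0<a<\mathcal E(t)$, there are $J$ and a threshold rule with $\mathbb E_0\nu=1+\kappa t$ and $\mathcal I(\nu)>a^2$.*

We use a smoothed version of the score $H_\nu$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $K\ge1$, put $p_j=\chi\{K(|W_j|-b_j)\}$ for $j<J$, put $p_J=0$, and define

$$\psi(y)=y_1^2+\sum_{j=1}^J\Big\{(1-p_j)\prod_{l<j}p_l\Big\}\,\chi\Big(K-\sum_{l\le j}y_l^2\Big)\,(H_j-y_1^2). \tag{4}$$

The function $\psi$ is even and can be computed from $y_1,\dots,y_\nu$. Its derivatives of orders two and three are bounded, because the $j$th summand has compact support in $(y_1,\dots,y_j)$. Let $V=\mathbb V_0(\psi)$.

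**Lemma 2.** *Let $\nu$ be a threshold rule and $0<a<\mathcal I(\nu)^{1/2}$. For large enough $K$, $V>0$ and*

$$\mathbb E_u\psi-\mathbb E_0\psi\ge a(V/2)^{1/2}u^2\qquad\text{for all }u\in\mathbb R .$$

Because this holds for every $u$, the test below keeps its power against sparse as well as dense alternatives.

For each component $r$, draw fresh independent passes $Y_{r1},Y_{r2},\dots$, evaluated on that component only. Form

$$y_{rj}=Y_{rj}/\sqrt{\widehat v_r}+(\kappa-\widehat\gamma_r/\widehat v_r)_+^{1/2}\,\epsilon_{rj},$$

where the $\epsilon_{rj}$ are independent standard normal variables, and stop according to $\nu$. To standardize the sum of the scores, let $\bar\psi(x)=\mathbb E\,\psi(x+e_1,\dots,x+e_J)$. Let $\mathcal C(\rho)$ be the covariance of $\bar\psi$ at two standard normal variables with correlation $\rho$, and put

$$\sigma^2=V\sum_r v_r^2+\sum_{r\ne s}v_rv_s\,\mathcal C(\rho_{rs}). \tag{5}$$

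With $\widehat\sigma$ the plug-in estimator of $\sigma$ and $y_r=(y_{rj})_j$, the test rejects when

$$\Psi_n:=\sum_{r=1}^d\widehat v_r\{\psi(y_r)-\mathbb E_0\psi\}>z\,\widehat\sigma. \tag{6}$$

If it would exceed its budget, it stops and accepts.

**Theorem 3.** *Let $\tau>1$ and $0<a<\mathcal E\{(\tau-1)/\kappa\}$. For suitable $\nu$ and $K$, the test (6) with budget $T\le\tau nd/m$ has efficiency $a$, and its rejection probability tends to $\alpha$ along every sequence of null models satisfying (1). If instead $J<\tau$ is a positive integer and $0<a<J/(J+\kappa)$, the same holds for the non-adaptive test with $\nu\equiv J$.*

For $a\in(0,1)$, let $\tau(a)$ be the infimum of the $\tau$ for which efficiency $a$ is attainable with $T\le\tau nd/m$. Let $\tau_0(a)$ be the same infimum over non-adaptive tests, and let $t(a)=\inf\{t:\mathcal E(t)\ge a\}$. Proposition 2 and Theorems 1 and 3 give the following.

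**Corollary 1.** *For every $a\in(0,1)$, $\ \kappa\,t(a)\le\tau(a)\le\kappa\,t(a)+1$. As $\varepsilon\downarrow0$,*

$$\tau(1-\varepsilon)\sim\frac2\pi\,\frac\kappa\varepsilon,\qquad \tau_0(1-\varepsilon)\sim\frac\kappa\varepsilon .$$

**Remark 2.** The factor $2/\pi$ is the gain from a Neyman allocation. An error in $Z_r$ affects $Z_r^2$ in proportion to $|Z_r|$. For large budgets, the number of passes on component $r$ should therefore be proportional to $|Z_r|$. This multiplies the cost by $(\mathbb E|G|)^2/\mathbb E(G^2)=2/\pi$.

### 4.3. A pooled statistic

The next test keeps both $T$ and $B$ small. Draw a pool of $P$ independent passes, without evaluating them. Independently for each component $r$, sample $2J$ passes from the pool with replacement and evaluate them on that component. Let $Y_r'$ and $Y_r''$ be the averages of the first and the last $J$ values. The test rejects when

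$$\widetilde Q_n:=\sum_rY_r'Y_r''>\sum_r\widehat v_r+z\Big(2\sum_{r,s}\widehat\Sigma_{rs}^2\Big)^{1/2}. \tag{7}$$

It is non-adaptive, with $T\le\{2J+o(1)\}nd/m$ and $B\le\{P+o(1)\}n/m$.

**Theorem 4.** *Suppose that $J\to\infty$ and $P/\sqrt d\to\infty$. Then $\widetilde Q_n=Q_n+o_{\Pr}(\sqrt d)$ along every sequence of models satisfying (1) with $\delta_n$ bounded, and the test (7) has efficiency $1$.*

Theorems 1 and 2 also hold along subsequences, with the same proofs. Together with Theorem 4, they identify the budgets that lose nothing.

**Corollary 2.** *Efficiency $1$ is attainable with $T\le T_n$ and $B\le B_n$ if and only if $T_n/(nd)\to\infty$ and $B_n/(n\sqrt d)\to\infty$.*

## 5. Conclusions and future work

For two samples of equal size satisfying (1) with $d/n\to0$, the order $dn^m$ of evaluations used by the ATS can be reduced to any order above $nd$ without loss of local power. For tests based on kernel values, no further reduction is possible in the worst case. Two features of the answer are due to the growth of $d$: the components must be evaluated on different tuples, and their budgets should depend on the values already seen.

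Corollary 1 leaves a gap of one pass per component. The gap is negligible when high efficiency is required, but the exact curve for small budgets remains open. We have not treated more than two samples, unequal sample sizes or smooth transformations of the parameters. The results are asymptotic, and the finite-sample behavior of (6) and (7) has not been studied.

## 6. Proofs

Below, $C$ is a constant that may depend on $m,M,\kappa,\psi$ and a bound for $\delta_n$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. We write $\mathbb E_*$ for expectation given the data and $\mathbf 1$ for a vector of ones. By (1), $\operatorname{tr}(\Sigma^2)$ is of exact order $d$, so $\|\mu\|^2=O(\sqrt d)$ when $\delta_n$ is bounded.

Put $L=N^{-1/2}\sum_j\{g_1(X_{1j})-g_2(X_{2j})\}$. A pass uses each observation once, and hence

$$Y=\mu+L+\xi,\qquad Z=\mu+L+R,\qquad R=\mathbb E_*\xi,\qquad \mathbb E R_r^2\le C/N. \tag{8}$$

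Here $\xi$ is the value of the pass for the kernels $\widetilde h_i$, and $\mathbb V(\xi)=\Gamma$. The last bound follows from the variance formula of Hoeffding (1948), since $\widetilde h_i$ has no linear part.

We begin with a central limit theorem that serves both Proposition 1 and Theorem 3.

**Lemma 3.** *Let $\psi:\mathbb R^J\to\mathbb R$ be even, with bounded continuous derivatives of orders two and three, and with $V>0$. Let $e_1,\dots,e_d\sim\mathcal N_J(0,\kappa I)$ be independent of each other and of the data. Put $u_r=\mu_r/\sqrt{v_r}$ and $x_r=u_r+L_r/\sqrt{v_r}$. If (1) holds and $\delta_n$ is bounded, then*

$$\sigma^{-1}\sum_rv_r\{\psi(x_r\mathbf 1+e_r)-\mathbb E_{u_r}\psi\}\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad V\sum_rv_r^2\le\sigma^2\le V\operatorname{tr}(\Sigma^2).$$

*The same holds when the noise variance $\kappa$ in $e_r$ and in $\Pr_u$ is replaced by $0$.*

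**Proof.** Put $\phi_r(w)=v_r\psi\{(u_r+w/\sqrt{v_r})\mathbf 1+e_r\}$ and $F(w)=d^{-1/2}\sum_r\phi_r(w_r)$. The second and third derivatives of $\phi_r$ are bounded by $C$. We replace the $N$ summands of $L$, one at a time, by Gaussian vectors with the same covariance. At a given replacement, let $U$ be the normalized sum of the other $N-1$ summands, and let $D=\nabla F(U)$.

*Step 1: The gradient.* Uniformly over the replacements,

$$\mathbb E\|D\|^4\le C,\qquad \|\mathbb ED\|\to0,\qquad \mathbb V(w^\top D)\le C\|w\|^2/d\quad(w\in\mathbb R^d). \tag{9}$$

Since $\nabla\psi(0)=0$, we have $|\phi_r'(U_r)|\le C(|U_r|+|\mu_r|+\|e_r\|)$. This gives the first bound.

The function $\bar\psi'$ is odd and Lipschitz, and $U_r$ is within $CN^{-1/2}$ of a centered normal law in Wasserstein distance. Thus $|\mathbb E\phi_r'(U_r)|\le C(|\mu_r|+N^{-1/2})$, which gives the second statement.

For the third, apply the Efron–Stein inequality to $\sum_rw_r\phi_r'(U_r)$. Resampling $e_r$ contributes at most $Cw_r^2$. Deleting a summand $A/\sqrt N$ from $U$, which leaves $U'$, changes the sum by

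$$N^{-1/2}\sum_rw_r\phi_r''(U_r')A_r+O\Big(N^{-1}\sum_r|w_r|A_r^2\Big).$$

By independence and (1), this has second moment at most $C\|w\|^2(1/N+d/N^2)$. Summing the contributions proves (9).

*Step 2: Replacement.* Let $A$ be the summand being replaced, or its Gaussian substitute. Write $F(U+A/\sqrt N)-F(U)=\Delta_1+\Delta_2$, where $\Delta_1=D^\top A/\sqrt N$. Since $|\Delta_2|\le C\|A\|^2/(N\sqrt d)$ and $\mathbb E\|A\|^4\le Cd^2$,

$$\mathbb E\Delta_1^2\le\frac CN,\qquad \mathbb E\Delta_2^2\le\frac{Cd}{N^2},\qquad \mathbb E\Big|\Delta_2-\frac1{2N\sqrt d}\sum_r\phi_r''(U_r)A_r^2\Big|\le\frac{C\sqrt d}{N^{3/2}} .$$

For fixed $t$,

$$\big|e^{\mathrm it(\Delta_1+\Delta_2)}-1-\mathrm it(\Delta_1+\Delta_2)+t^2\Delta_1^2/2\big|\le C_t\{|\Delta_1\Delta_2|+\Delta_2^2+\min(\Delta_1^2,|\Delta_1|^3)\}.$$

The first two terms on the right have mean $o(1/N)$. For the third, split according to whether $\|A\|\le\eta\sqrt N$. By (9),

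$$N\,\mathbb E\min(\Delta_1^2,|\Delta_1|^3)\le\eta M\,\mathbb E\|D\|^3+M\|\mathbb ED\|^2+\frac{C\,\mathbb E\|A\|^4}{d\,\eta^2N}\le C\eta+o(1)$$

for every $\eta>0$. Up to $o(1/N)$, the expectation $\mathbb E\,e^{\mathrm itF(U+A/\sqrt N)}$ therefore depends on $A$ only through its mean and covariance. Summing over the replacements gives $\mathbb E\,e^{\mathrm itF(L)}-\mathbb E\,e^{\mathrm itF(L')}\to0$, where $L'\sim\mathcal N_d(0,\Sigma)$.

*Step 3: The Gaussian case.* Let $F_0$ be $F$ with $\mu=0$. The Gaussian Poincaré inequality gives $\mathbb V\{F(L')-F_0(L')\}\le C\|\mu\|^2/d\to0$. By (5), $\mathbb V\{F_0(L')\}=\sigma^2/d$.

Since $\bar\psi$ is even, its Hermite expansion gives

$$\mathcal C(\rho)=\sum_{l\ge1}c_l^2\rho^{2l},\qquad \sum_lc_l^2\le V,\qquad \sum_l2l(2l-1)c_l^2=\mathbb E\,\bar\psi''(G)^2<\infty. \tag{10}$$

Thus $0\le\mathcal C(\rho)\le V\rho^2$, which proves the bounds on $\sigma^2$.

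Theorem 2.2 of Chatterjee (2009) applies to a twice differentiable function $f$ of a standard normal vector. It bounds the total variation distance between $f$ and the normal law with the same mean and variance by

$$2\sqrt5\,(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}/\mathbb V(f),$$

where the Hessian is measured in operator norm. For $F_0(L')$ the gradient factor is bounded, the Hessian has norm at most $Cd^{-1/2}$, and the variance is bounded away from $0$ and $\infty$. The result follows. $\square$

**Proof of Proposition 1.** By (8), $\|R\|=o_{\Pr}(1)$ and $\|\mu+L\|=O_{\Pr}(\sqrt d)$. Hence $Q_n=\|\mu+L\|^2+o_{\Pr}(\sqrt d)$. Apply Lemma 3 with $J=1$, $\psi(y)=y^2$ and no noise, so that $\sigma^2=2\operatorname{tr}(\Sigma^2)$. $\square$

**Proof of Proposition 2.** The function $\mathcal E^2$ is nondecreasing, and it is concave because stopping times can be mixed. For $S$ admissible in (2), put $D=1-S$, so that $\mathbb E(1/D)\le t+1$. Then $1-\mathcal E(t)^2$ is the infimum of

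$$\ell=2\,\mathbb E\int_S^1W(s)^2ds=\mathbb E\{2W(S)^2D+D^2\}.$$

By Jensen's inequality, $\ell\ge(t+1)^{-2}$. Hence $\mathcal E(t)<1$.

To bound the infimum from above, let $t>1$ and $s_0=1-t^{-1/2}$. Define $S\ge s_0$ by

$$1/D=\sqrt t+b\,|W(s_0)|,\qquad b=(t-\sqrt t)/\mathbb E|W(s_0)|.$$

This time is admissible, and

$$\ell\le2\,\mathbb E\{W(s_0)^2D\}+3t^{-1/2}\,\mathbb ED\le2\,\mathbb E|W(s_0)|/b+3t^{-1/2}\,\mathbb ED.$$

By dominated convergence $\sqrt t\,\mathbb ED\to0$. Thus $\ell\le\{4/\pi+o(1)\}/t$.

Conversely, for every admissible $S$ the Cauchy–Schwarz inequality gives $(t+1)\ell\ge2\{\mathbb E|W(S)|\}^2$. Moreover,

$$\mathbb E|W(S)|\ge\mathbb E|W(1)|-(\mathbb ED)^{1/2}\ge\sqrt{2/\pi}-\ell^{1/4}.$$

Hence $1-\mathcal E(t)^2\sim4/(\pi t)$, which is the stated expansion. A nondecreasing concave function that tends to $1$ without reaching it is strictly increasing.

Finally, let $t\ge1$ and $s=t/(1+t)$. Let $\omega=1$ if $|W(s/2)|$ exceeds its median, and $\omega=-1$ otherwise. For small $\eta$, the equation $S/(1-S)=t+\eta\omega$ defines an admissible stopping time. At $\eta=0$ the objective in (2) equals $s^2$, and its derivative in $\eta$ is $2\,\mathbb E\{\omega W(s)^2\}/(1+t)^2>0$. Thus $\mathcal E(t)>\mathcal E_0(t)$. For $0<t<1$, concavity gives $\mathcal E(t)^2\ge t\,\mathcal E(1)^2>t/4$. $\square$

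Both lower bounds use the following models.

**Lemma 4.** *Let $A$ be a $d\times d$ correlation matrix. For large $n$ there is a kernel such that every pair $(\theta_1,\theta_2)$ is realized by a model satisfying (1). The matrix $\Sigma$ does not depend on the pair, and $\|\Sigma-I\|\to0$. The array of all kernel values is within total variation distance $1/N$ of the array*

$$\theta_i+\frac1m\sum_{j\in I}G_{ij}+\Xi_{iI}, \tag{11}$$

*where the $G_{ij}\sim\mathcal N_d(0,I_d/2)$ and $\Xi_{iI}\sim\mathcal N_d\{0,\kappa A/(2m)\}$ are all independent.*

**Proof.** An observation from population $i$ has three independent parts:

- a label $l$, uniform on $\{1,\dots,N^3\}$;
- a vector $\theta_i+G$, with $G\sim\mathcal N_d(0,I_d/2)$;
- a table $\Xi(\cdot)$ of independent $\mathcal N_d\{0,\kappa A/(2m^2)\}$ vectors, indexed by the multisets of $m-1$ labels.

The kernel is the average of the $m$ vectors plus $\sum_{j=1}^m\Xi_j(\{l_k:k\ne j\})$. Its law is $\mathcal N_d\{\theta_i,(I_d+\kappa A)/(2m)\}$, so the fourth-moment bound holds.

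Let $p\le(m-1)!/N^3$ be the probability that two independent multisets of labels coincide. Computing $g_i$ gives $\Sigma=I_d+\kappa pA$ and $\Gamma=\kappa(1-p)A$. Since $\|A\|\le d$, (1) holds for large $n$.

With probability at least $1-1/N$, the labels within each sample are distinct. Given such labels, different tuples use disjoint table entries, so the kernel values have the law (11). $\square$

In the next two proofs we may thus work with (11). We take $\theta_1=-\theta_2=\mu/(2\sqrt N)$ with $|\mu_r|=\epsilon$ for all $r$. The value $\epsilon$ is chosen so that $\delta_n=\delta$, which means that $d\epsilon^4\to2\delta^2$. The null model has $\mu=0$. We change the sign of all answers from the second sample, and we assume that no query is repeated.

**Proof of Theorem 1.** Take $A=I_d$, so that the components are independent, and give the $\mu_r$ independent uniform signs. It suffices to bound the power averaged over the signs. Put $t=\tau/\kappa$.

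*Step 1: The cost of information.* Fix a set of $b$ queries on component $r$. Their answers are jointly normal with common mean $\mu_r/(2\sqrt N)$. A linear combination with weights $w_{iI}$ summing to one has variance

$$\frac12\sum_{i,j}\Big(\frac1m\sum_{I\ni j}w_{iI}\Big)^2+\frac\kappa{2m}\sum_{i,I}w_{iI}^2\ \ge\ \frac1{4N}+\frac\kappa{2mb},$$

by the Cauchy–Schwarz inequality. The Fisher information $s$ about $\mu_r$ is the reciprocal of the least variance of a linear unbiased estimator. Therefore $1/s\ge1+n\kappa/(mb)$. If $S_r$ is the information of the set of queries that the test eventually makes on component $r$, then

$$\sum_r\frac{S_r}{1-S_r}\le\frac{mT}{n\kappa}\le td. \tag{12}$$

*Step 2: Brownian representation.* Suppose that a query raises the information on component $r$ from $s$ to $s'$. Given the past, its answer is a known affine function of an $\mathcal N(\mu_r\sqrt{s'-s},1)$ variable. We generate this variable as $\{W_r(s')-W_r(s)\}/\sqrt{s'-s}$, where $W_1,\dots,W_d$ now denote independent Brownian motions with drifts $\mu_r$. If $s'=s$, we use auxiliary randomness. The test then reads pieces of these paths in an adaptive order, and it stops reading $W_r$ at $S_r$.

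Concatenate the pieces in the order in which they are read, and append the unread parts of the paths on $[0,1]$. Reveal all auxiliary randomness at time $0$. Under the null model we obtain a Brownian motion on $[0,d]$, and the test decides at the stopping time $\Theta=\sum_rS_r$.

Let $s_r(x)$ be the length of $W_r$ read by time $x$. The likelihood ratio of the mixture of alternatives is the continuous martingale

$$\Lambda_x=\prod_r\cosh[\epsilon W_r\{s_r(x)\}]\,e^{-\epsilon^2s_r(x)/2}.$$

All expectations below are under the null model. We have $\mathbb E\Lambda_\Theta^2\le\mathbb E\Lambda_d^2=\cosh(\epsilon^2)^d\le C$. By Itô's formula, the quadratic variation of $\log\Lambda$ at time $\Theta$ is

$$\Omega=\sum_r\int_0^{S_r}\epsilon^2\tanh^2\{\epsilon W_r(s)\}\,ds\le\epsilon^4\sum_r\int_0^{S_r}W_r(s)^2\,ds. \tag{13}$$

*Step 3: Bounding the quadratic variation.* By concavity there is $\lambda\ge0$ such that $\mathcal E(t')^2-\lambda t'\le\mathcal E(t)^2-\lambda t$ for all $t'\ge0$. Fix $s^*<1$, and consider the reward

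$$\Pi(s)=2\int_0^sW(s')^2ds'-\frac{\lambda s}{1-s},\qquad 0\le s\le s^*.$$

Every stopping time has expected reward at most $\mathcal E(t)^2-\lambda t$. The reward is continuous and its supremum in absolute value is square integrable. The Doob–Meyer decomposition of its Snell envelope (El Karoui et al., 1997) therefore gives a predictable process $\vartheta$, with $\mathbb E\int_0^{s^*}\vartheta^2ds<\infty$, such that almost surely

$$\Pi(s)\le\mathcal E(t)^2-\lambda t+\int_0^s\vartheta\,dW\qquad\text{for all }s\le s^*.$$

Apply this inequality to each $W_r$ at $S_r\wedge s^*$, and sum over $r$. The sum of the stochastic integrals is one integral with respect to the concatenated Brownian motion, so its second moment is $O(d)$. By (12),

$$2\sum_r\int_0^{S_r\wedge s^*}W_r(s)^2ds\le d\,\mathcal E(t)^2+O_{\Pr}(\sqrt d).$$

The law of large numbers gives $2d^{-1}\sum_r\int_{s^*}^1W_r(s)^2ds\to1-(s^*)^2$ in probability. Since $s^*$ is arbitrary, (13) yields

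$$\Pr(\Omega>w)\to0\qquad\text{for every }w>\delta^2\mathcal E(t)^2. \tag{14}$$

For a non-adaptive test the $S_r$ are independent of the paths, so $2\sum_r\int_0^{S_r}W_r^2\,ds=\sum_rS_r^2+O_{\Pr}(\sqrt d)$. The function $\mathcal E_0^2$ is an increasing concave majorant of $x\mapsto\{x/(1+x)\}^2$. Thus (12) gives $\sum_rS_r^2\le d\,\mathcal E_0(t)^2$, and (14) holds with $\mathcal E_0$.

*Step 4: The power.* Let $\varphi$ be the indicator of rejection, let $w$ be as in (14), and put $c=\exp(z\sqrt w-w/2)$. The averaged power satisfies

$$\mathbb E(\varphi\Lambda_\Theta)\le c\,\mathbb E\varphi+\mathbb E\{(\Lambda_\Theta-c)_+;\,\Omega\le w\}+\{\mathbb E\Lambda_\Theta^2\,\Pr(\Omega>w)\}^{1/2}.$$

By the Dambis–Dubins–Schwarz theorem, $\Lambda_\Theta=\exp\{\widetilde W(\Omega)-\Omega/2\}$ for a Brownian motion $\widetilde W$ in whose filtration $\Omega$ is a stopping time. Optional sampling bounds the middle term by

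$$\mathbb E\big(e^{\widetilde W(w)-w/2}-c\big)_+=\Phi(\sqrt w-z)-c\alpha.$$

The upper limit of the power is therefore at most $\Phi(\sqrt w-z)$. Letting $w$ decrease to its bound in (14) completes the proof. $\square$

**Proof of Theorem 2.** Take $A=\mathbf 1\mathbf 1^\top$ and $\mu=\epsilon\mathbf 1$, and reveal all the $G_{ij}$ in (11) to the test. All queries on a given tuple then disclose the same scalar. These scalars are independent over tuples and independent of the $G_{ij}$. They are normal with variance $\kappa/(2m)$, and their mean is $0$ under the null model and $\epsilon/(2\sqrt N)$ under the alternative.

Whichever tuples it chooses, the test is a randomized function of at most $\beta n\sqrt d/m$ such variables. The squared noncentrality of their sum is at most

$$\frac{\beta n\sqrt d}m\cdot\frac{\epsilon^2}{4N}\cdot\frac{2m}\kappa=\frac{\beta\epsilon^2\sqrt d}\kappa\to\frac{\sqrt2\,\beta\delta}\kappa .$$

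The Neyman–Pearson lemma gives the result. $\square$

In the next two proofs, $\Delta_j=s_{j+1}-s_j$. We use the fact that convolution with a centered normal density preserves the even functions that are nondecreasing in $|w|$. For every stopping time $\nu\in\{1,\dots,J\}$, the independence of increments gives

$$\mathcal I(\nu)=s_1^2+\mathbb E_0\sum_{j<\nu}(2W_j^2\Delta_j+\Delta_j^2),\qquad \mathbb E_uH_\nu=u^2s_1^2+\mathbb E_u\sum_{j<\nu}(2uW_j\Delta_j+u^2\Delta_j^2). \tag{15}$$

**Proof of Lemma 1.** Choose $S$ admissible in (2), with objective greater than $a^2$, and put

$$\nu'=\min\{J,\ 1+\lfloor\kappa S/(1-S)\rfloor\}.$$

Then $\mathbb E_0\nu'\le1+\kappa t$ and $s_{\nu'}\ge S\wedge s_J$. By Itô's isometry, $\mathcal I(\nu')=2\,\mathbb E\int_0^{s_{\nu'}}W^2ds$. This exceeds $a^2$ for large $J$, and we fix such a $J>1+\kappa t$.

For $\lambda\ge0$ we maximize $\mathcal I(\nu)-\lambda\mathbb E_0\nu$ by backward induction in (15). The continuation values are $f_J=0$ and

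$$f_j(w)=2w^2\Delta_j+\Delta_j^2-\lambda+\mathbb E\{f_{j+1}(w+\sqrt{\Delta_j}\,G)_+\},\qquad j<J.$$

The rule $\nu_\lambda$ that stops when $f_j(W_j)\le0$ is optimal among the stopping times of any filtration in which the increments are independent of the past. For $j<J$, the function $f_j$ is even, continuous, and strictly increasing to infinity in $|w|$. Hence $\nu_\lambda$ is a threshold rule.

The $f_j$ are continuous in $\lambda$, and $\Pr_0\{f_j(W_j)=0\}=0$ for $j<J$. Thus $\mathbb E_0\nu_\lambda$ is continuous in $\lambda$. It equals $J$ at $\lambda=0$ and tends to $1$ as $\lambda\to\infty$. Choose $\lambda$ with $\mathbb E_0\nu_\lambda=1+\kappa t$. Optimality then gives $\mathcal I(\nu_\lambda)\ge\mathcal I(\nu')>a^2$. $\square$

**Proof of Lemma 2.** *Step 1: The unsmoothed score.* We show that

$$\mathbb E_uH_\nu\ge\mathcal I(\nu)\,u^2\qquad\text{for all }u. \tag{16}$$

For $j<J$, let $\pi_j(w)=\Pr_0(\nu>j\mid W_j=w)$. Then $\pi_1(w)=\mathbb I(|w|>b_1)$. By the Markov property,

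$$\pi_{j+1}(w)=\mathbb I(|w|>b_{j+1})\;\mathbb E\,\pi_j\{s_jw/s_{j+1}+(s_j\Delta_j/s_{j+1})^{1/2}G\}.$$

By induction, each $\pi_j$ is even and nondecreasing in $|w|$. For $u\ne0$, so is $\ell(w)=e^{-u^2s_j/2}\sinh(uw)/(uw)$. A change of measure and symmetry give

$$\mathbb E_u(uW_j;\,\nu>j)=u^2\,\mathbb E_0\{W_j^2\pi_j(W_j)\ell(W_j)\},\qquad \mathbb E_0\{W_j^2\ell(W_j)\}=s_j.$$

Under the probability measure $s_j^{-1}W_j^2\,d\Pr_0$, the variable $\ell(W_j)$ has mean one. Its covariance with $\pi_j(W_j)$ is nonnegative, since both are nondecreasing functions of $|W_j|$. Therefore

$$\mathbb E_u(uW_j;\,\nu>j)\ge u^2\,\mathbb E_0(W_j^2;\,\nu>j),$$

and (16) follows from (15).

*Step 2: Smoothing.* Write $\psi_K$ for (4). It is a convex combination of $y_1^2,H_1,\dots,H_J$, so $-1\le\psi_K\le C(1+\|y\|^2)$ uniformly in $K$. Also $\psi_K\to H_\nu$ pointwise. Thus $\mathbb E_0\psi_K\to\mathbb E_0H_\nu=0$ and $V\to2\mathcal I(\nu)$.

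Fix $\eta>0$. When $|W_j|\ge b_j+1$ for all $j<J$, we have $\psi_K\ge\min(H_J,y_1^2)$. Fatou's lemma gives

$$\liminf_{|u|\to\infty}\ \inf_K\ u^{-2}\,\mathbb E_u\psi_K\ge s_J^2\ge\mathcal I(\nu).$$

Hence there is $u_0$ such that

$$\mathbb E_u\psi_K-\mathbb E_0\psi_K\ge\{\mathcal I(\nu)-\eta\}u^2 \tag{17}$$

for all $K$ and all $|u|>u_0$.

The function $u\mapsto\mathbb E_u(\psi_K-H_\nu)$ is even. Differentiating the normal density and using dominated convergence shows that its second derivative tends to zero uniformly on $[-u_0,u_0]$. By (16), inequality (17) holds on this interval too when $K$ is large. Since $a(V/2)^{1/2}\to a\,\mathcal I(\nu)^{1/2}<\mathcal I(\nu)$, it remains to take $\eta$ small. $\square$

Before proving Theorem 3, we need a normal approximation for a pass, conditionally on the data. For centered laws with finite variance, let $\zeta$ be the supremum of the difference between the expectations of $f$, over all $f$ with $|f''|\le1$ and $|f'''|\le1$. This distance is subadditive under convolution, and scaling by $c>0$ multiplies it by at most $\max(c^2,c^3)$. The distance between two centered normal laws is at most half the difference of their variances. Convergence in $\zeta$ implies weak convergence.

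**Lemma 5.** *Under (1), the $\zeta$-distance between the conditional law of $Y_r-Z_r$ given the data and $\mathcal N(0,\gamma_r)$ has expectation at most $CN^{-1/2}$.*

**Proof.** By subadditivity it suffices to treat one sample. Write $k=\widetilde h_i^{(r)}$ and $q=N/m$. Let $I_1,\dots,I_q$ be the random partition, in random order, and let $k_l$ be the value of $k$ on $I_l$. Let $U_l$ be the complete $U$-statistic of $k$ on $I_1\cup\dots\cup I_l$, with $U_0=0$. Let $\mathcal G_l$ be generated by the data and $I_{l+1},\dots,I_q$. Then

$$\mathbb E\Big(\sum_jk_j\,\Big|\,\mathcal G_l\Big)=lU_l+\sum_{j>l}k_j .$$

Consequently $\sum_jk_j-qU_q=\sum_lD_l$, where

$$D_l=k_l+(l-1)(U_{l-1}-U_l)-U_l$$

is $\mathcal G_{l-1}$-measurable and $\mathbb E(D_l\mid\mathcal G_l)=0$.

Given the partition, the observations are independent and identically distributed. Since $k$ has no linear part, Hoeffding's variance formula and the reverse martingale property of $U$-statistics give

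$$\mathbb EU_l^2\le Cl^{-2},\qquad \mathbb E(U_{l-1}-U_l)^2=\mathbb EU_{l-1}^2-\mathbb EU_l^2\le Cl^{-3}\quad(l\ge2).$$

Thus $\|D_l-k_l\|_2\le Cl^{-1/2}$. The coefficients of the kernel values in $U_{l-1}-U_l$ have absolute sum at most $2m/l$, so $\|D_l\|_4\le C$.

Moreover, $\mathbb E(k_l^2\mid\mathcal G_l)$ is the $U$-statistic of $k^2$ on $ml$ observations, and its variance is at most $C/l$. It follows that

$$\mathbb E\,|\mathbb E(D_l^2\mid\mathcal G_l)-\mathbb Ek^2|\le Cl^{-1/2}.$$

Replace $D_1,\dots,D_q$, in this order, by independent $\mathcal N(0,\mathbb Ek^2)$ variables. By Taylor's formula, the conditional $\zeta$-distance between $q^{-1/2}\sum_lD_l$ and $\mathcal N(0,\mathbb Ek^2)$ is at most

$$\frac1{2q}\sum_l\mathbb E_*|\mathbb E(D_l^2\mid\mathcal G_l)-\mathbb Ek^2|+\frac1{6q^{3/2}}\sum_l(\mathbb E_*|D_l|^3+C).$$

Its expectation is at most $Cq^{-1/2}$. Multiplying the variable by $\sqrt m$ gives the contribution of this sample to $Y_r-Z_r$. $\square$

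**Proof of Theorem 3.** By continuity there is $t\in(0,(\tau-1)/\kappa)$ with $\mathcal E(t)>a$. Take $\nu$ from Lemma 1. For the last assertion take $\nu\equiv J$, for which $\mathcal I(\nu)=s_J^2$. In both cases $\mathbb E_0\nu<\tau$, and we take $\psi$ from Lemma 2. Let $\delta_n\to\delta\in[0,\infty)$. For the analysis, all $J$ passes are defined for every component, and the budget is ignored until Step 4.

*Step 1: The estimated scales.* Let $x_r$ be as in Lemma 3, and write $y_{rj}=Z_r/\sqrt{\widehat v_r}+\widetilde e_{rj}$. The estimator $\widehat v_r$ is independent of $Z_r$, so (3) and (8) give

$$\|Z_r/\sqrt{\widehat v_r}-x_r\|_2\le C(1+|\mu_r|)N_0^{-1/2}.$$

We also have $\|y_{rj}\|_4\le C(1+|\mu_r|)$ and

$$|\psi(y)-\psi(y')|\le C(\|y\|+\|y'\|)\|y-y'\|. \tag{18}$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\Big|\Psi_n-\sum_rv_r\{\psi(x_r\mathbf 1+\widetilde e_r)-\mathbb E_0\psi\}\Big|\le CN_0^{-1/2}\sum_r(1+\mu_r^2)=o(\sqrt d).$$

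*Step 2: The sampling noise.* Given the data, the $\widetilde e_{rj}$ are independent and centered. Let $\zeta_r$ be the $\zeta$-distance between the conditional law of $\widetilde e_{r1}$ and $\mathcal N(0,\kappa)$. Lemma 5, (3) and the condition $\gamma_r\le\kappa v_r$ give $\mathbb E\zeta_r\le CN_0^{-1/2}$.

Couple each $\widetilde e_{rj}$ with a variable $e_{rj}\sim\mathcal N(0,\kappa)$ by the conditional quantile coupling, independently over $(r,j)$ given the data. The $e_{rj}$ are then independent of each other and of the data. Since $\max_r\mathbb E\zeta_r\to0$, the difference $\widetilde e_{rj}-e_{rj}$ tends to zero in probability, uniformly in $r$.

This convergence also holds in $L^4$. Indeed, $\xi_r$ in (8) is a normalized sum of $N/m$ independent centered variables with bounded fourth moments. Along any sequence of indices with $\gamma_r\to\gamma$, it converges in law to $\mathcal N(0,\gamma)$, and $\mathbb E\xi_r^4\to3\gamma^2$. Hence $\xi_r^4$ is uniformly integrable, and so are $R_r^4$ and $\widetilde e_{rj}^{\,4}$.

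Given the data, the terms of

$$\sum_rv_r\{\psi(x_r\mathbf 1+\widetilde e_r)-\psi(x_r\mathbf 1+e_r)\}$$

are independent. Replacing the $J$ arguments one at a time bounds the absolute conditional mean of this sum by $C\sum_r\zeta_r=O_{\Pr}(d/\sqrt{N_0})=o_{\Pr}(\sqrt d)$. By (18), its conditional variance has expectation at most

$$C\sum_r(1+\mu_r^2)\|\widetilde e_{r1}-e_{r1}\|_4^2=o(d).$$

The sum is therefore $o_{\Pr}(\sqrt d)$.

*Step 3: Level and power.* By (10), $\mathcal C^{1/2}$ is Lipschitz on $[-1,1]$. By (5), $\sigma$ is the Frobenius norm of the matrix with entries $V^{1/2}v_r$ on the diagonal and $\{v_rv_s\mathcal C(\rho_{rs})\}^{1/2}$ elsewhere. Thus (3) gives $|\widehat\sigma-\sigma|=O_{\Pr}(d/\sqrt{N_0})=o_{\Pr}(\sigma)$.

By Steps 1 and 2 and Lemma 3, $\Psi_n/\sigma-\eta_n\xrightarrow{\mathcal L}\mathcal N(0,1)$, where $\eta_n=\sigma^{-1}\sum_rv_r(\mathbb E_{u_r}\psi-\mathbb E_0\psi)$. Under $H_0$, $\eta_n=0$. In general, Lemmas 2 and 3 give

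$$\eta_n\ge\frac{a(V/2)^{1/2}\|\mu\|^2}{\{V\operatorname{tr}(\Sigma^2)\}^{1/2}}=a\,\delta_n .$$

*Step 4: The budget.* Choose a bounded Lipschitz function $\bar\nu\ge\nu$ on $\mathbb R^J$ with $\mathbb E_0\bar\nu<\tau$. Put $y_r^0=(L_r/\sqrt{v_r})\mathbf 1+e_r$. By Steps 1 and 2, and since $d^{-1}\sum_r|\mu_r|\to0$,

$$d^{-1}\sum_r\mathbb E\,|\bar\nu(y_r)-\bar\nu(y_r^0)|\to0.$$

Lyapunov's theorem in dimension two shows that, uniformly in $r\ne s$,

$$\mathbb E\,\bar\nu(y_r^0)\to\mathbb E_0\bar\nu,\qquad |\operatorname{Cov}\{\bar\nu(y_r^0),\bar\nu(y_s^0)\}|\le C|\rho_{rs}|+o(1).$$

Since $\sum_{r,s}\rho_{rs}^2=O(d)$, Chebyshev's inequality gives $d^{-1}\sum_r\bar\nu(y_r)\to\mathbb E_0\bar\nu<\tau$ in probability. Each pass costs at most $n/m$ queries, and the variance estimates cost $o(nd)$. The budget is thus reached with probability tending to zero. $\square$

**Proof of Theorem 4.** Let $\bar Y=\mu+L+\bar\xi$ be the average of the $P$ passes in the pool, and let $w_r$ be the variance of their $r$th components over the pool. Then $\|w_r\|_2\le C$ and $\|\bar Y_r\|_4\le C(1+|\mu_r|)$. Given the data and the pool, $\widetilde Q_n$ has mean $\|\bar Y\|^2$ and variance

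$$\sum_r(2\bar Y_r^2w_r/J+w_r^2/J^2).$$

This variance has expectation $O(d/J)$, so $\widetilde Q_n=\|\bar Y\|^2+o_{\Pr}(\sqrt d)$.

By (8), $\mathbb E\|\bar\xi\|^2\le C(d/N+d/P)=o(\sqrt d)$. Hence $\|\bar\xi\|^2$ and $\mu^\top\bar\xi$ are $o_{\Pr}(\sqrt d)$, and so is $L^\top R$. The remaining term, $L^\top(\bar\xi-R)$, has second moment at most $\mathbb E(L^\top\xi)^2/P$.

Given the partitions of one pass, write $L=q^{-1/2}\sum_{l\le q}A_l$ and $\xi=q^{-1/2}\sum_{l\le q}A_l'$, where $q=N/m$. The pairs $(A_l,A_l')$ are independent, identically distributed and centered. They satisfy $\mathbb V(A_l)=\Sigma$, $\mathbb V(A_l')=\Gamma$ and $\mathbb E(A_lA_l'^\top)=0$. Expanding the square gives

$$\mathbb E(L^\top\xi)^2\le\operatorname{tr}(\Sigma\Gamma)+q^{-1}\mathbb E(A_1^\top A_1')^2\le C(d+d^2/N).$$

Therefore $\widetilde Q_n=\|\mu+L\|^2+o_{\Pr}(\sqrt d)$, where $\mu$ and $L$ refer to the $N-N_0$ observations used in the passes.

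To compare with the full samples, write $\mu+L$ for the full samples as $\sqrt{1-\eta}\,A+\sqrt\eta\,A'$. Here $\eta=N_0/N\to0$, and the independent vectors $A$ and $A'$ are the versions of $\mu+L$ for the retained and the reserved observations. By (1), $\|A\|^2-\operatorname{tr}\Sigma$, $\|A'\|^2-\operatorname{tr}\Sigma$ and $A^\top A'$ all have mean $O(\sqrt d)$ and variance $O(d+d^2/N_0)=O(d)$. The two versions of $\|\mu+L\|^2$ thus differ by $o_{\Pr}(\sqrt d)$. As in the proof of Proposition 1, it follows that $\widetilde Q_n=Q_n+o_{\Pr}(\sqrt d)$.

Finally, by (3) the right-hand side of (7) differs from $\operatorname{tr}\Sigma+z\{2\operatorname{tr}(\Sigma^2)\}^{1/2}$ by $O_{\Pr}(d/\sqrt{N_0})=o_{\Pr}(\sqrt d)$. Proposition 1 gives the level and the efficiency. $\square$
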